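# Optimal linear checks for the near compatibility of discrete full conditional distributions

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62E10; secondary 62H05, 62H17, 05C21

**Keywords:** Compatibility check; Canonical interaction; Circulation; Iterated logarithm; Lower bound; Near compatibility

**Abstract.** Compatibility of positive discrete conditional distributions can be decided by linear checks on their log odds, without solving for a joint distribution. We determine how far this approach extends to near compatibility. For $J$ strictly positive full conditionals, incompatibility is measured by the least uniform error in conditional log odds that a joint distribution can achieve. The distortion of a fixed family of linear checks is the worst factor by which it underestimates this error. For every table with $K$ cells and every budget of $N\ge K^4$ checks, we find the least possible distortion up to absolute constants. For binary variables we do so for all $N\ge J2^J$. The binary optimum has order $\log J$ at $N=J2^J$, and order $\log^*J$, the iterated logarithm, at $N=K^A$ for each fixed $A>1$. Hence no polynomial number of linear checks certifies near compatibility within a constant factor. By comparison, checking overlapping canonical interactions of binary variables has distortion at least $2^{J-2}$.

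## 1. Introduction

Conditional models are often assembled one variable at a time. Each regression is elicited or fitted separately, so the pieces seldom agree exactly with a joint distribution. The practical question is then whether their disagreement is small.

For exact agreement there are explicit criteria. Arnold and Press [1] treated two variables. Besag [2] compared products of conditional ratios along $J!$ paths, and Yao et al. [3] developed a graphical criterion. Ip and Wang [4] decomposed positive conditionals into canonical interactions, and proved that it is enough to compare the interactions shared by each pair of conditionals. Their criterion is a fixed list of linear equations in the log odds, from which the unknown joint has been eliminated. They also proposed using the interactions to quantify near compatibility [4, Section 4.3].

Other work on near compatibility mainly searches for a joint that minimizes a discrepancy [5–7]. Recent lower bounds concern succinctly encoded conditionals [8] and estimation from a limited number of table entries [9]. We ask how well any fixed list of linear checks can measure incompatibility. The following example shows the difficulty.

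**Example 1.** Let $X_1,\dots,X_J$ be binary, and let the log odds of $X_j=1$ given the other variables be $\varepsilon\sum_{i<j}x_i$, where $\varepsilon>0$. Any two of these conditionals disagree on a single interaction, by $\varepsilon$. Start at $(0,\dots,0)$, switch the variables on in the order $1,\dots,J$, and switch them off in the same order. The specified log odds of these $2J$ steps add up to $\varepsilon J(J-1)/2$. Under a joint distribution they would add up to zero. Every joint therefore misses some specified log odds by at least $\varepsilon(J-1)/4$.

This closed path is Dotterrer's extremal cycle for filling by squares in the cube [10]. His filling inequality, and the projection norms computed by Dilworth et al. [11], are the closest quantitative results known to us. Both correspond to a loss of order $J$. Standard dyadic subdivision of paths reduces the loss to order $\log J$, at the price of about $K^3$ checks for a table with $K$ cells. We know of no earlier lower bound that applies to arbitrary linear checks.

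We prove such a bound and construct checks that attain it. The table gives the results for positive full conditionals of $J$ binary variables, so that $K=2^J$. The loss, called distortion, refers to uniform error in log odds and is defined in Section 2.

| Family of checks | Distortion |
|---|---|
| Overlapping canonical interactions | at least $2^{J-2}$ |
| Any checks involving two conditionals each | at least $J-1$ |
| All comparisons among Besag's $J!$ paths | at least of order $\log J$ |
| Best family of $J2^J$ checks | of order $\log J$ |
| Best family of $K^A$ checks, $A>1$ fixed | of order $\log^*J$ |

Exact compatibility already needs $(J-2)2^{J-1}+1$ linear checks, so the fourth row uses about twice the minimum.

Section 2 represents checks by circulations and supplies the tools for the upper and lower bounds. Section 3 determines the optimal distortion, first for general tables and then for smaller budgets on binary tables. Section 4 applies the results to existing checks. One construction is deferred to the Appendix.

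## 2. Representation of checks and construction of a hidden conflict

Let $J\ge2$, and let $X_j$ take values in $\{0,\dots,K_j-1\}$, where $K_1\ge\dots\ge K_J\ge2$. The table $\Omega$ has $K=K_1\cdots K_J$ cells. Cells are added coordinatewise modulo $K_j$, and $d$ denotes Hamming distance.

Logarithms are to base 2. We write $\log^*x$ for the number of applications of $\log$ needed to bring $x$ to at most 1. Also, $x_+=\max(x,0)$, and $\asymp$ denotes equality up to positive absolute constant factors.

A *model* consists of strictly positive full conditionals $p_j(x)=p_j(x_j\mid x_i,\ i\ne j)$, $1\le j\le J$. A *move* is an ordered pair of cells $(x,y)$ differing in exactly one coordinate $j$. Its specified log odds is
$$\omega(x,y)=\log p_j(y)-\log p_j(x).$$
We identify the model with $\omega$, so that models form a vector space. The *incompatibility* of $\omega$ is
$$\Delta(\omega)=\min_{\pi>0}\ \max_{(x,y)}\left|\omega(x,y)-\log\frac{\pi(y)}{\pi(x)}\right|,$$
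where $\pi$ ranges over joint distributions and $(x,y)$ over moves. This is a seminorm that vanishes exactly on the compatible models.

**Definition 1.** A *check* is a linear functional $c$ on models with $|c(\omega)|\le\Delta(\omega)$ for all $\omega$. The *distortion* of a finite family $\mathcal C$ of checks is the least $D\in[1,\infty]$ such that
$$\Delta(\omega)\le D\max_{c\in\mathcal C}|c(\omega)|\quad\text{for all }\omega .$$
The infimum of the distortions of families with at most $N$ members is denoted by $D(N)$.

Every linear functional that vanishes on compatible models is a multiple of a check. The definition thus allows arbitrary coefficients, and a check may involve any number of cells.

A *circulation* is the law of a random move $(Y,Y')$ for which $Y$ and $Y'$ have the same distribution. The next lemma is the standard duality for cycle means [12,13].

**Lemma 1** (*Representation*). *The incompatibility $\Delta(\omega)$ is the supremum of the means of $\omega$ along closed walks of moves. The checks are exactly the functionals $\omega\mapsto E_\mu\omega(Y,Y')$, where $\mu$ is a circulation.*

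**Proof.** Under a circulation, $\log\pi(Y')-\log\pi(Y)$ has mean zero, so $|E_\mu\omega|\le\Delta(\omega)$. A uniformly chosen step of a closed walk gives a circulation. Hence the supremum $\delta$ of the means is at most $\Delta(\omega)$.

Let $g(x)$ be the largest sum of $\omega-\delta$ along a walk from $0$ to $x$. It is finite, because deleting a closed subwalk does not decrease the sum. Every move satisfies $\omega(x,y)-g(y)+g(x)\le\delta$. Applying this also to the reverse move, and taking $\pi\propto2^g$, gives $\Delta(\omega)\le\delta$.

Thus $\Delta$ is the support function of the compact convex set of functionals $E_\mu$. By separation, this set contains every linear functional dominated by $\Delta$. ∎

**Example 2** (Example 1 *continued*). For a set $S$ of $k\ge2$ indices, define $\pi$, up to normalization, by
$$\frac{\log\pi(x)}{\varepsilon}=\sum_{j\in S}\ \sum_{i<j,\ i\notin S}x_ix_j+\sum_{i<j,\ i,j\in S}\left(\frac{x_ix_j}2+\frac{x_j-x_i}4\right).$$
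This joint matches the conditionals indexed by $S$ within $\varepsilon(k-1)/4$. A check involving only those conditionals is unchanged when the others are replaced by the conditionals of $\pi$. Its absolute value is therefore at most $\varepsilon(k-1)/4$. Consequently, checks involving at most $k$ conditionals each have distortion at least $(J-1)/(k-1)$, however many are used.

Better checks use longer paths. Fix a shortest path between each two cells, using the same path in both directions. Extend $\omega(x,y)$ to all pairs by summing along it. A *polygon* is a cyclic list of cells. By Lemma 1, the sum of $\omega$ over its sides, divided by its perimeter, is a check. Polygons of perimeter zero are discarded.

The next lemma replaces a walk by successively coarser ones, in the spirit of the filling arguments of Federer, Fleming and Gromov (see [10]).

**Lemma 2** (*Coarsening*). *Let $\ell_0=1$ and $\ell_{t+1}=m_t\ell_t$ for $0\le t<n$, where the $m_t$ are positive integers. Let $f_0,\dots,f_n:\Omega\to\Omega$ satisfy $d(x,f_tx)\le B\ell_t$, with $f_0$ the identity and $f_n$ constant. At stage $t$, take all polygons*
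$$(f_tx_0,\ f_tx_1,\ \dots,\ f_tx_{m_t},\ f_{t+1}x_{m_t},\ f_{t+1}x_0)$$
*with $d(x_{i-1},x_i)\le\ell_t$ for every $i$. Together, these checks have distortion at most $(2+8B)n$.*

**Proof.** Suppose all these checks are at most $\delta$ in absolute value. Take a closed walk $x_0,\dots,x_M=x_0$. Repeating it preserves its mean, so we may assume that $\ell_n$ divides $M$. Put
$$S_t=\sum_{i=1}^{M/\ell_t}\omega\bigl(f_tx_{(i-1)\ell_t},\,f_tx_{i\ell_t}\bigr).$$
Then $S_0$ is the sum along the walk, and $S_n=0$. The difference $S_t-S_{t+1}$ is the total of $M/\ell_{t+1}$ polygon sums from stage $t$, since the sides joining $f_t$ to $f_{t+1}$ cancel. Each perimeter is at most $(2+8B)\ell_{t+1}$ by the triangle inequality. Hence $S_0/M\le(2+8B)n\delta$, and Lemma 1 applies. ∎

For the lower bound, we hide a conflict around a path that none of the checks follows closely. Put $H=\lfloor J/2\rfloor$, and call the last $H$ coordinates the *clock*. The *height* $\tau(x)$ is the number of nonzero clock coordinates of $x$.

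A *track* is a sequence of cells $\gamma_0,\dots,\gamma_H$ with two properties. The clock of $\gamma_k$ consists of $k$ ones followed by zeros, and consecutive cells differ in at most one coordinate outside the clock.

Given a track, let $r(x)=d(x,\gamma_{\tau(x)})$. A move changes $r$ by at most 3. Fix $n\ge1$ and positive integer radii satisfying
$$a_0\le H,\qquad a_i\le a_{i-1}/2\quad(1\le i\le n), \tag{1}$$
and define the nested tubes $U_i=\{x:r(x)<a_i\}$.

**Definition 2.** A circulation $\mu$ is *confined* if, for each $1\le i\le n$, there is a set $W_i$ of at most $a_{i-1}$ heights such that
$$\mu\{Y\in U_i,\ \tau(Y)\notin W_i\}\le1/n .$$

We construct the model by adding one bounded term for each scale, a device familiar from the work of Kalton and Peck [14]. The track collects all $n$ terms, whereas a confined circulation collects a bounded total.

**Lemma 3** (*Confinement*). *For every track and all radii satisfying (1), there is a model $\omega$ with $\Delta(\omega)\ge n/8$ such that $|E_\mu\omega|\le9$ for every confined circulation $\mu$.*

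**Proof.** Let $\psi$ equal 1 on $[0,1/2]$, equal 0 on $[1,\infty)$, and be linear in between. Put
$$\phi_0=1,\qquad \phi_i(x)=\psi(r(x)/a_i)\quad(1\le i\le n),\qquad h=\phi_1+\dots+\phi_n .$$
Then $\phi_0\ge\phi_1\ge\dots\ge\phi_n\ge0$.

Give the variables outside the clock uniform conditionals. For a clock variable, give each nonzero category log odds $h(x)$ against category zero, where $x$ is the cell with that variable set to zero. Thus $\omega=\sigma h(Z)$ on every move, where $\sigma\in\{-1,0,1\}$ is the change in height and $Z$ is the lower endpoint. In a tie, take $Z$ to be the first endpoint.

*Incompatibility.* Follow the track, making the clock move first at each step. This collects $nH$ in at most $2H$ moves. Next reset the clock coordinates from first to last. Finally, return to $\gamma_0$ by at most $H$ moves outside the clock.

The resetting move that arrives at height $k\in\{0,\dots,H-1\}$ ends at a cell with $r\ge2\min(k,H-k)$. Its contribution is therefore zero except for at most $a_1\le H/2$ values of $k$, and is always at least $-n$. The closed walk has sum at least $nH/2$ and length at most $4H$. Hence $\Delta(\omega)\ge n/8$.

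*Value of a confined check.* For $0\le i\le n$, put
$$F_i(k)=E_\mu\bigl[\sigma\phi_i(Z)\mathbf 1\{\tau(Z)=k\}\bigr],\qquad v_i=E_\mu|\phi_i(Y)-\phi_i(Y')| .$$
Then $E_\mu\omega=\sum_{i=1}^n\sum_kF_i(k)$. The function $\phi_i\mathbf 1\{\tau\le k\}$ has the same mean at $Y$ and at $Y'$, which gives
$$0=F_i(k)+E_\mu\bigl[(\phi_i(Y)-\phi_i(Y'))\mathbf 1\{\tau(Y)\le k,\ \tau(Y')\le k\}\bigr].$$
Hence $|F_i(k)|\le v_i$ for every $k$.

For $i\ge1$, the quantity $a_i|\phi_i(Y)-\phi_i(Y')|$ is twice the length of the part of $(a_i/2,a_i)$ lying between $r(Y)$ and $r(Y')$. These intervals are disjoint by (1). Since $v_0=0$, we obtain
$$\sum_{i=0}^n a_iv_i\le6 .$$

Confinement, applied to both $Y$ and $Y'$, gives $\sum_{k\notin W_i}|F_i(k)|\le2/n$. On $W_i$ we compare with the preceding scale:
$$\sum_{k\in W_i}|F_i(k)|\le a_{i-1}v_{i-1}+\sum_k|F_{i-1}(k)-F_i(k)|\le a_{i-1}v_{i-1}+E_\mu(\phi_{i-1}-\phi_i)(Z).$$
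The last terms telescope when summed over $i$. Therefore $|E_\mu\omega|\le2+6+1=9$. ∎

To confine many checks at once, we choose the track at random.

**Lemma 4** (*Sampling*). *Fix radii satisfying (1), and positive integers $g_i,m_i$ with $2g_im_i\le a_{i-1}$ for $1\le i\le n$. Let $\gamma$ be a random track and $u$ a random cell. Suppose that, for each $i$ and any fixed cells $x_0,\dots,x_{m_i}$, the following event has probability at most $\beta_i$: all the cells $x_k+u$ lie in $U_i$, and their heights are pairwise at least $g_i$ apart. If*
$$N\sum_{i=1}^n n^{m_i+1}\beta_i<1,$$
*then $D(N)\ge n/72$.*

**Proof.** Represent a family of at most $N$ checks by circulations. For one of them, $\mu$, let $\mu^u$ be the law of $(Y+u,Y'+u)$. Draw $x_0,\dots,x_{m_i}$ independently from the marginal of $\mu$, and independently of $(\gamma,u)$.

Condition on a value of $(\gamma,u)$ for which $\mu^u$ violates Definition 2 at index $i$. At each draw, the earlier draws rule out at most $2g_im_i\le a_{i-1}$ heights. The new shifted cell therefore lies in $U_i$ at a permitted height with probability greater than $1/n$. The event in the statement thus has conditional probability at least $n^{-(m_i+1)}$.

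Its unconditional probability is at most $\beta_i$, so a violation has probability at most $n^{m_i+1}\beta_i$. By the union bound, some $(\gamma,u)$ makes all the shifted circulations confined. By Lemma 3, the shifted family has distortion at least $n/72$. Shifting only relabels categories, so it preserves distortion. ∎

## 3. Optimal distortion for a given number of checks

The answer for a general table is the length of a simple recursion. Let $N\ge K^4$, and put
$$L=\log N,\qquad \lambda(s)=\log(K_sJ/s)\quad(1\le s\le J).$$
The function $\lambda$ is decreasing and at least 1. Set
$$s_0=1,\qquad s_{t+1}=\lceil L/\lambda(s_t)\rceil\quad\text{while }s_t<J, \tag{2}$$
and let $T$ be the first index with $s_T\ge J$. Informally, describing a path to accuracy $s$ takes about $\lambda(s)$ bits per move. Thus $N$ checks can list the paths of length $s_{t+1}$ to accuracy $s_t$.

**Lemma 5** (*Growth*). *We have $s\lambda(s)\le L/2$ for $1\le s\le J$. Moreover, $s_{t+1}\ge2s_t$ for $t<T$, and $\sum_{t<T}s_t/s_{t+1}<2$.*

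**Proof.** Since $K_s^s\le K$ and $J\le\log K$,
$$s\lambda(s)\le\log K+J\le L/2 .$$
This gives the doubling. With $s_{-1}=0$, it follows that $s_t\le2(s_t-s_{t-1})$. Hence
$$\sum_{t<T}\frac{s_t}{s_{t+1}}\le\frac1L\sum_{t<T}s_t\lambda(s_t)\le\frac2L\sum_{j=1}^J\lambda(j)\le\frac{2(\log K+J\log e)}L<2. \qquad ∎$$

**Theorem 1** (*General tables*). *For positive full conditionals on any table with $J\ge2$, and for every $N\ge K^4$,*
$$T/1800\le D(N)\le60\,T .$$

**Proof.** (I) *Upper bound.* We apply Lemma 2 with $B=1$. Take $m_0=1$. For $t\ge1$, let $f_t$ set the first $\min(\ell_t,J)$ coordinates to zero. While $\ell_t<J$, take
$$m_t=\max\left\{2,\left\lfloor\frac{L}{6\ell_t\lambda(\ell_t)}\right\rfloor\right\}.$$
Stop at the first $n$ with $\ell_n\ge J$.

A stage with $m_t\le2$ has at most $K^3$ polygons. In any other stage, a polygon is determined by $f_tx_0,\dots,f_tx_{m_t}$, because $f_{t+1}=f_{t+1}f_t$. Write $\ell=\ell_t$. Since $f_t$ does not increase distances, each of these cells after the first has at most
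$$\binom J\ell K_\ell^\ell\le(eJK_\ell/\ell)^\ell\le2^{3\ell\lambda(\ell)}$$
possible values. Such a stage has at most $KN^{1/2}$ polygons. Every stage therefore has at most $N/K$ polygons, and there are at most $1+\lceil\log J\rceil\le K$ stages.

For $1\le t<n$ we have $\ell_{t+1}\ge\max\{2\ell_t,\ L/(12\lambda(\ell_t))\}$. Thus $\ell_{t+5}\ge\lceil L/\lambda(\ell_t)\rceil$ whenever $t+5\le n$. Since $\lambda$ decreases, induction gives $\ell_{1+5t}\ge s_t$ as long as both sides are defined. Hence $n\le1+5T\le6T$, and $D(N)\le10n\le60T$.

(II) *Scales for the lower bound.* Since $D(N)\ge1$, we may assume that $n=\lfloor T/6\rfloor\ge300$. By Lemma 5, fewer than $2n$ indices $t<T$ have $s_{t+1}<ns_t$. Choose $t_1<\dots<t_{3n+3}$ among the remaining indices below $T$, and put
$$b_i=s_{t_{3(n+1-i)}}\qquad(0\le i\le n).$$
Because $s_{t_{j+3}}\ge n^2s_{t_{j+1}}\ge n^2s_{t_j+1}$, these numbers satisfy
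$$b_0<J,\qquad b_n\ge n^2,\qquad b_{i-1}\ge n^3b_i,\qquad b_{i-1}\ge n^2L/\lambda(b_i). \tag{3}$$
The radii $a_i=\lfloor b_i/2\rfloor$ satisfy (1).

(III) *The random track.* For $1\le i\le n$, put
$$Q_i=\max\{K_{b_i},\ 1+\lfloor J/(2b_i)\rfloor\}.$$
Then $Q_i\ge16$ by (3), and $Q_i^3\ge K_{b_i}J/b_i=2^{\lambda(b_i)}$.

We choose $b_i$ disjoint groups of coordinates outside the clock, each supporting a list of $Q_i$ distinct vectors with at most one nonzero entry. If $Q_i=K_{b_i}$, use the first $b_i$ coordinates singly. Otherwise use groups of size $Q_i-1$, listing zero and the unit vectors. Groups belonging to different indices $i$ may overlap.

Start at $\gamma_0=0$. Assign to index $i$ the steps congruent to $i$ modulo $n$, and let these steps visit its groups cyclically. At each step, advance the clock and add an independent uniform vector from the list of the visited group.

Put $g_i=nb_i$. Any $g_i$ consecutive steps visit each group of index $i$ once. Suppose $k'-k\ge g_i$. Select one such visit to each group between times $k$ and $k'$, and condition on all other increments. The restrictions of $\gamma_{k'}$ to the groups are then independent, and each is uniform on $Q_i$ values. A cell at distance less than $a_i$ from $\gamma_{k'}$ agrees with it on at least half the groups. Hence, for every cell $x$,
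$$P\{d(x,\gamma_{k'})<a_i\mid\gamma_0,\dots,\gamma_k\}\le2^{b_i}Q_i^{-b_i/2}\le Q_i^{-b_i/4}\le2^{-b_i\lambda(b_i)/12}. \tag{4}$$

(IV) *Confinement.* Apply Lemma 4 with $u=0$ and
$$m_i=\left\lceil\frac{48L}{b_i\lambda(b_i)}\right\rceil .$$
By Lemma 5 and (3),
$$2g_im_i\le\frac{98nL}{\lambda(b_i)}\le\frac{98b_{i-1}}n\le a_{i-1}.$$
Order the fixed cells by height and apply (4) successively. This permits $\beta_i=2^{-m_ib_i\lambda(b_i)/12}$. Since $b_i\lambda(b_i)\ge n^2\ge48\log n$,
$$n^{m_i+1}\beta_i\le n^{2m_i}\beta_i\le2^{-m_ib_i\lambda(b_i)/24}\le N^{-2}.$$
As $n<N$, Lemma 4 gives $D(N)\ge n/72\ge T/1800$. ∎

The recursion (2) can be evaluated in the main cases of interest.

**Corollary 1.** *If all variables have the same number $q$ of categories and $N=2^{AJ}\ge K^4$, then*
$$D(N)\asymp1+(\log^*J-\log^*A)_+ .$$

**Proof.** Here $A\ge4\log q$. With $w_t=J/s_t$, the recursion gives
$$\frac{\log(qw_t)}{2A}\le w_{t+1}\le\frac{\log(qw_t)}A .$$
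If $w_t>A$, then $w_{t+1}\le\log w_t$. If $w_t\le A$, then $w_{t+1}\le1$. Hence $T\le2+(\log^*J-\log^*A)_+$.

Conversely, $z_t=\max(w_t,A)$ satisfies $z_t\le2^{2z_{t+1}^2}$, so $\log^*z_t\le\log^*z_{t+1}+3$. Since $z_0\ge J$ and $z_T=A$, we get $3T\ge\log^*J-\log^*A$. Also $T\ge1$. ∎

Unequal numbers of categories can make checking much harder.

**Corollary 2.** *Fix $A\ge4$. As $J\to\infty$, the supremum of $D(K^A)$ over tables with $J$ variables has order $\log J/\log\log J$, with constants depending only on $A$.*

**Proof.** For $T\ge2$, Lemma 5 and the arithmetic–geometric mean inequality give
$$\frac1J<\prod_{t=0}^{T-2}\frac{s_t}{s_{t+1}}\le\left(\frac2{T-1}\right)^{T-1}.$$
Thus $T=O(\log J/\log\log J)$. For the converse, take $K_j=2^{\lceil J/j\rceil}$. Then $L=O(AJ\log J)$ and $\lambda(s)\ge J/s$. Every ratio $s_{t+1}/s_t$ is therefore $O(A\log J)$, which gives the matching bound on $T$. ∎

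For binary variables we can also treat budgets close to the minimum. A further term appears, because a small family has few checks to spend near each cell.

**Theorem 2** (*Binary tables*). *For positive full conditionals of $J\ge2$ binary variables, and for every $N\ge J2^J$,*
$$D(N)\asymp1+\left(\log\frac J{\log(N/2^J)}\right)_++\left(\log^*J-\log^*\frac{\log N}J\right)_+ . \tag{5}$$

**Proof.** For $N\ge K^4$ this is Corollary 1. Suppose $N<K^4$, and put $R=N/K\ge J$. The Appendix proves the upper bound for $N\le K^2$, and monotonicity extends it to $N<K^4$. Monotonicity also gives $D(N)\ge D(K^4)\asymp\log^*J$. It remains to obtain the middle term of (5) as a lower bound.

Take $a_n=\lceil7\log R\rceil$ and $a_i=20^{n-i}a_n$, with $n$ as large as possible subject to $a_0\le2^{-21}J$. If no $n\ge1$ is possible, the middle term is bounded and we are done.

Let $g_i=10a_i$ and $m_i=1$. At each step of the track, flip an independent uniform coordinate outside the clock. Let $u$ be uniform on $\Omega$ and independent of the track.

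We first claim that, for $g\le J/4$, $|k'-k|\ge g$ and every $y$,
$$P\{\gamma_{k'}-\gamma_k=y\}\le(16g/J)^{g/2}. \tag{6}$$
Condition on all but $g$ of the intervening flips. Those $g$ flips must sum to a prescribed vector $z$, which we may assume has at most $g$ ones. Call one of them *old* if its coordinate lies in the support of $z$ or was hit by an earlier one of them. Every other flip must be followed by an old flip at the same coordinate, so at least $g/2$ flips are old. Given its predecessors, each flip is old with probability at most $4g/J$. A union bound over the positions of the old flips gives $2^g(4g/J)^{g/2}$, proving (6).

Let $V(a)\le(eJ/a)^a$ be the size of a Hamming ball of radius $a$, and write $a=a_i$. The event in Lemma 4 requires heights $k,k'$ at least $10a$ apart with
$$d(x_0+u,\gamma_k)\le a,\qquad d(x_1-x_0,\ \gamma_{k'}-\gamma_k)\le2a .$$
Given the track, the first condition has probability $V(a)/K$. By (6), the event has probability at most
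$$\frac{J^2}KV(a)V(2a)\left(\frac{160a}J\right)^{5a}\le\frac{J^2}K\left(e^3\,160^5\,\frac{a^2}{J^2}\right)^a\le\frac{J^2}K2^{-a},$$
where we used $e^3160^5<2^{41}$. Take the last expression as $\beta_i$. Since $n\le J\le R$,
$$N\sum_in^2\beta_i\le R\,J^5R^{-7}<1 .$$
Thus $D(N)\ge n/72$, where $n=\log_{20}(J/\log R)-O(1)$. Together with $D(N)\ge1$, this proves the required bound. ∎

## 4. Discussions and applications

We first assess two existing checks for binary variables, and then consider the scope of the lower bound.

### 4.1. Overlapping interactions

The check in [4] compares $\nabla_S\log p_i$ with $\nabla_S\log p_j$ for $i,j\in S$. Here $\nabla_S$ is the mixed difference in the variables of $S$, with the others held at their last category, 1.

When $S$ contains all the variables, the discrepancy is a signed sum of $2^J$ freely specifiable log odds. Giving these the matching values $\pm1$, and the rest the value zero, produces a model with $\Delta\le1$. The discrepancy must therefore be divided by at least $2^J$ to become a check.

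Now let all log odds vanish, except that of $X_1$ given $X_2=\dots=X_J=0$, which equals 1. Only the highest-order interactions conflict, so every check is at most $2^{-J}$ in absolute value. A square through the exceptional move gives $\Delta\ge1/4$. Hence the distortion is at least $2^{J-2}$, however the individual discrepancies are scaled.

### 4.2. Besag's paths

Consider the $J!$ shortest paths from a cell $z$ to the opposite cell, and compare the sums of $\omega$ along every two of them [2], [4, Section 4.2]. After common moves cancel, a comparison is a sum over some number $M$ of moves. As in Section 4.1, it must be divided by at least $M$. Division by $M$ gives a circulation supported on the two paths.

Let $J\ge12$. Relabel categories so that the clock of $z$ is $(0,1,0,1,\dots)$, and take the track that is zero outside the clock. Then $d(z,\gamma_k)$ equals $d(z,\gamma_0)$ or $d(z,\gamma_0)+1$ for every $k$.

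The $t$th cell of a Besag path is at distance $t$ from $z$. It can therefore lie in $U_i$ only if $|t-d(z,\gamma_0)|\le a_i$. Two paths have at most $4a_i+2\le6a_i$ cells in $U_i$. With $n=\lfloor\log_6H\rfloor$ and $a_i=6^{n-i}$, every comparison is confined. Lemma 3 gives distortion at least $\lfloor\log_6H\rfloor/72$.

Thus all comparisons among the $J!$ paths do no better, in order of magnitude, than the $J2^J$ checks of Theorem 2.

### 4.3. The cost of eliminating the joint distribution

Suppose a rule given by $N$ linear inequalities in the log odds accepts every model with $\Delta\le\varepsilon$, and accepts only models with $\Delta\le D\varepsilon$. Its acceptance region contains a neighborhood of zero, so each nontrivial inequality can be written as $c(\omega)\le\varepsilon$. By homogeneity and symmetry of $\Delta$, each $c$ is a check. Hence $D\ge D(N)$, and our bounds apply to all such rules.

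For binary variables and $J\to\infty$, Theorem 2 shows that bounded distortion is attainable exactly when, for some fixed $k$ and all large $J$,
$$\log N\ge J\log^{(k)}J .$$
Here $\log^{(k)}$ is the $k$-fold logarithm. This threshold exceeds every fixed power of $K$, although for $k\ge2$ it is far below $J!$. A trade-off of the same form occurs between rounds and communication for sparse set disjointness [15].

These are not bounds on computing time. The value $\Delta$ solves a linear program of size polynomial in $K$, with $\log\pi$ among the unknowns. Eliminating the unknown joint is cheap for exact compatibility. For near compatibility within a constant factor, it requires superpolynomially many inequalities.

### 4.4. Conclusion

For positive full conditionals and uniform error in log odds, Theorems 1 and 2 give the limit of what fixed linear checks can achieve. The constants have not been optimized, and the results describe growth rates rather than performance on small tables.

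The lower bounds extend by monotonicity to smaller budgets, but we have not matched them for $N<J2^J$ on binary tables or for $N<K^4$ on general tables. Conditionals of disjoint blocks given all remaining variables are covered by treating each block as one variable. Overlapping blocks remain to be studied.

## Appendix. Proof of the upper bound in Theorem 2

Let $J\le R=N/K\le K$ and $\rho=(\log R)/J$. We apply Lemma 2 with $B=2^{13}$, using at most $N$ checks and $O(\log^*J+\log(1/\rho))$ stages.

(I) *Decoding maps.* We use Hamming's codes [16]. If $q\ge2$ is a power of two, then $\{0,1\}^{q-1}$ has a subset of density $1/q$ such that every word is within distance one of exactly one member. *Decoding* replaces a word by that member.

For $1\le i\le J/16$, let $q_i$ be the largest power of two not exceeding $\frac12\sqrt{J/i}$. Since $\sum_iq_i\le J$, there are disjoint groups of coordinates of sizes $q_i-1$. For a positive integer $\ell\le2^{-13}J$, let $G_\ell$ decode the first $48\ell$ groups and leave the other coordinates unchanged. For larger $\ell$, let $G_\ell$ be the constant zero map. Then
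$$d(x,G_\ell x)\le2^{13}\ell,\qquad d(G_\ell x,G_\ell y)\le3d(x,y),\qquad G_{2\ell}G_\ell=G_{2\ell}.$$
The middle inequality holds because a single move affects at most one group, and decoding changes each endpoint by at most one coordinate in that group.

Since $q_i>\frac14\sqrt{J/i}$, the image of $G_\ell$ for $\ell\le2^{-13}J$ has at most
$$K\prod_{i\le48\ell}q_i^{-1}\le K(768\ell/J)^{24\ell}$$
cells.

(II) *The stages.* Write $w_t=J/\ell_t$. The first phase is omitted if $J<2^{13}$. Otherwise it uses identity maps and
$$m_t=\left\lfloor\frac{\rho w_t}{2\log(ew_t)}\right\rfloor,$$
for as long as this number is at least 2. Throughout this phase $\ell_t\le J/2$ and $V(\ell_t)^{m_t}\le R^{1/2}$. Each stage therefore has at most $KR^{1/2}$ polygons.

Next, one stage with multiplier 1 passes from the identity to $G_\ell$ at the current scale $\ell$. Up to sign, its nonzero checks are indexed by unordered pairs of distinct cells at distance at most $\ell$. If the first phase was empty, there are $JK/2$ such pairs. Otherwise there are at most $KV(\ell)\le KR^{1/2}$, because $V(m\ell')\le V(\ell')^m$.

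The last phase doubles the scale and uses $f_t=G_{\ell_t}$, until this map is constant. A polygon at scale $\ell\le2^{-13}J$ is determined by three cells in the image of $G_\ell$, with successive distances at most $3\ell$. The number of polygons is at most
$$K(768\ell/J)^{24\ell}\,V(3\ell)^2\le K\bigl[768^{24}(\ell/J)^{18}\bigr]^\ell\le K4^{-\ell}.$$
The whole last phase therefore uses at most $K/3$ checks.

If the first phase is empty, the total is at most $JK/2+K/3\le N$. Otherwise $R\ge J\ge2^{13}$, and the total is at most $(2+\log J)KR^{1/2}\le KR=N$.

(III) *The number of stages.* If $J<2^{13}$, there is one stage. Otherwise, during the first phase,
$$w_{t+1}\le4\rho^{-1}\log(ew_t)\le\max\{\log^2(ew_t),\ 16\rho^{-2}\}.$$
This phase ends only when $w_t<4\rho^{-1}\log(ew_t)$, which implies $w_t=O(\rho^{-2})$. Iterating $w\mapsto\log^2(ew)$ from $J$ reaches a bounded value in $O(\log^*J)$ steps. Hence $w_t=O(\rho^{-2})$ after $O(\log^*J)$ stages.

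Every stage except the one with multiplier 1 at least halves $w_t$. A further $O(1+\log(1/\rho))$ stages therefore complete the construction, and Lemma 2 gives the bound. ∎
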